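\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}
\renewcommand{\Pr}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\Ex}[1]{\operatorname{\mathbf{E}}\left[#1\right]}
\newcommand{\off}{\mathrm{off}}

\title{The Storage, Communication, and Load Balancing Trade-off for General Topologies and Popularity Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ caching servers that store $M$ whole files each and serve $n$ independent random requests. Every request must be served within distance $r$ of its origin, and with high probability no server may receive more than $L$ requests. We ask which triples $(M,r,L)$ are achievable when both the content placement and the online assignment strategy can be chosen freely.

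We give an explicit formula for the required storage. It covers every popularity profile and involves the network only through the size of its smallest ball. We prove a lower bound for all schemes and an upper bound by an explicit placement with a local assignment rule. If every ball of radius $r$ has at least $\ln^2 n$ nodes, the bounds agree up to constant factors in $M$, $r$ and $L$ on volume doubling networks. On all other connected networks they agree up to constant factors and an additive term in $L$, which can be any fixed iterate of $\ln n$. The same method gives the offline trade-off, and it handles location-dependent demands in doubling metrics.

We also show that on networks with homogeneous ball growth, a constant factor more storage gives the optimal maximum load and the optimal average communication cost simultaneously, up to constants. On general networks this is false.
\end{abstract}

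\centerline{\textbf{Keywords}}
Cache Networks, Content Placement, Request Routing, Load Balancing, Balls-into-Bins, Lower Bounds.

\section{Introduction}
\subsection{Problem Motivation}
A content delivery network spends disk space, backhaul bandwidth and server capacity, and each can be exchanged for the others. A file with many nearby replicas can be served by whichever replica is idle. A file with few replicas forces its requests either to crowd onto a few servers or to travel far.

Jafari Siavoshani, Pourmiri and Shariatpanahi \cite{JPS,PJS} put these three resources into one model. Their main result concerns a grid of $n$ servers, $K=n$ equally popular files, and randomly filled caches of size $M=n^\alpha$ with $0<\alpha<1/2$. There the nearest replica strategy has communication cost $\Theta(\sqrt{K/M})$ and maximum load $\Omega(\ln n/\ln\ln n)$. Comparing two random replicas within radius $\sqrt{K/M}\ln n$ brings the load down to $\Theta(\ln\ln n)$. They ask for which cache sizes and radii this gain survives \cite[Questions 1 and 2]{JPS}. Their simulations suggest that the picture changes little with the topology and the popularity profile.

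These results evaluate two particular strategies on one placement. An operator is free to choose both, so the underlying question is what can be achieved by any means, on a given network and for a given popularity profile. This is the question we address.

\subsection{Problem Setting and Our Contributions}
The network is a connected graph on $n$ servers. Each of $n$ requests has a uniformly random origin and asks for file $j$ with probability $p_j$, where $p_1\ge\dots\ge p_K>0$. We call $(M,r,L)$ \emph{achievable} if some placement with cache size $M$ and some online strategy serve every request within distance $r$, with maximum load at most $L$ with probability at least $1-1/n$.

Put $P_j=\sum_{i\ge j}p_i$. For a neighborhood of $b$ servers, let $\rho_j$ be the least positive integer $\rho$ for which all three quantities
\[
\rho L\ln\Big(e+\frac{\rho L}{bp_j}\Big),\qquad
\rho L\Big(\rho\ln b+\ln\Big(e+\frac{L}{P_j}\Big)\Big),\qquad
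2^{\rho L}\ln\Big(e+\frac{L}{P_j}\Big)
\]
are at least $\ln n$. They correspond to three ways of overloading a server. One file may receive a burst of requests. Many files may be stored on the same few servers. An online strategy may make early decisions that turn out badly. Let $\Phi(b,L)=\lceil\sum_j\rho_j/b\rceil$, and let $\beta(r)$ be the size of the smallest ball of radius $r$. Our main result says that these three obstructions determine the trade-off.
\begin{itemize}
\item On every connected network with $\beta(r)\ge\ln^2n$, cache size $O(\Phi(\beta(r),L))$ suffices for radius $4r$ and load $O(L)$ (Theorem~\ref{thm:upper}).
\item If $(M,r,L)$ is achievable on a volume doubling network, then $\Phi(\beta(2r),O(L))\le 2M+1$. On every connected network and for every $k$ we have $\Phi(\beta((k+1)r),O(L+\ell_k))\le 2M+1$, where $\ell_k$ is the $k$-th iterated logarithm of $n$ (Theorem~\ref{thm:lower}).
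\item Both statements hold for offline assignment once the third quantity is dropped. They have analogues for arbitrary location-dependent demands in doubling metrics (Theorem~\ref{thm:regional}).
\end{itemize}

In the grid regime of \cite{JPS}, for $r$ above a constant multiple of $\sqrt{K/M}$, the optimal load comes out as $\Theta(1+K\ln\ln n/(Mr^2))$. The formula also shows where popularity matters. On the torus, every Zipf profile with exponent $\gamma<1$ behaves like the uniform one (Corollary~\ref{cor:uniform}). For $\gamma>1$, $K=n^{\Omega(1)}$ and $\beta(r)\ge \ln^2n$, the trade-off disappears: up to constant factors in $M$ and $r$, constant load is possible as soon as every ball can hold the library (Corollary~\ref{cor:zipf}).

Finally we replace the radius by the average distance, which is the communication cost of \cite{JPS}. Suppose the balls of the network grow homogeneously, as they do when all balls of radius $r$ have size $\Theta(f(r))$. Let $C^*$ be the best cost when load is ignored, and $L^*$ the best load when cost is ignored, both for cache size $M$. Then one scheme with cache size $O(M)$ has cost $O(C^*+1)$ and load $L^*+O(1)$ (Theorem~\ref{thm:average}). A ring of cliques shows that some assumption on the network is needed (Example~\ref{ex:ring}).

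The main difficulty in the upper bound is that requests for the same file have the same candidate servers. We design the placement so that, for suitable $d$, the requests are spread evenly over \emph{all} $d$-tuples of certain server pools. What remains is a large deviation estimate for a classical allocation process, on a system that may be much smaller than $n$.

\subsection{Related Work}
Earlier work can be grouped by the resources that it considers.

\emph{Load Balancing} with restricted choices goes back to Azar et al.\ \cite{ABKU}. V\"ocking \cite{Voc} introduced the always-go-left rule and proved a matching lower bound of order $\ln\ln n/d$ for any distribution on $d$-tuples of bins. Kenthapadi and Panigrahy \cite{KP} treated two choices on regular graphs, and \cite{God,GMP} treated families of hypergraphs. Bansal et al.\ \cite{BPSS} recently gave an $O(\ln\ln n)$-competitive algorithm for two choices on any graph. In these results the system of choices is given. Here it is produced by a placement, which we optimize under a storage budget.

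We use several ideas from this line of work. Our pools are the super-bins of \cite[Section 4]{KP}, and our first two obstructions extend the repeated-edge lower bound of that paper. The third is a version of the lower bounds of \cite{ABKU,Voc} for events of small probability. We analyze V\"ocking's rule by the layered induction of \cite{ABKU}, viewing it as a multilevel table in the manner of \cite{BK}.

\emph{Storage} vs.\ \emph{Communication Cost} is studied through scaling laws on grids \cite{GPT} and through approximation algorithms for data placement \cite{BRS}, also with server capacities \cite{GM}. There the demand enters through fixed rates, so overloads caused by its fluctuations do not arise.

\emph{Storage} vs.\ \emph{Load Balancing} is studied by Aktas and Soljanin \cite{AS}. They bound the replication factor needed under random offered loads, in a model without distances.

\emph{All three resources} appear in \cite{JPS,PJS} and in the sequel \cite{Coded}. The latter obtains constant load on the grid by cutting each file into $\Theta(\ln n)$ coded chunks. We keep the original model, in which one server delivers a whole file. None of these three papers gives a load lower bound that holds for all placements and strategies.

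Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:zipf} evaluates them. Section~\ref{sec:average} treats the average cost, and Section~\ref{sec:discussion} lists what remains open.

\section{Notation and Problem Setting}\label{sec:setting}
\subsection{Notation}
Let $G$ be a connected graph on $n$ nodes, and let $B_r(u)$ be the set of nodes within distance $r$ of $u$. We write
\[
t=\ln n,\qquad \beta(r)=\min_u|B_r(u)|,\qquad \ell_0=n,\qquad \ell_{k+1}=\max\{1,\lceil\ln\ell_k\rceil\}.
\]
Thus $\ell_k=1$ for some $k=O(\log^*n)$. The graph is \emph{volume doubling} with integer constant $D$ if $|B_{2r}(u)|\le D|B_r(u)|$ for all $u$ and all integers $r$. Throughout, $n$ is sufficiently large. Implied constants are absolute unless we say otherwise.

\subsection{Problem Setting}
There are $n$ independent, identically distributed requests, each consisting of an origin and a file. The \emph{rate} of a set of such pairs is the expected number of requests in it. Except in Theorem~\ref{thm:regional}, the origin is uniform and the file is drawn independently from $\mathcal P=(p_1\ge\dots\ge p_K>0)$.

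A \emph{scheme} first stores at most $M$ files at each node. It then assigns each request to a node that stores the requested file. It may be randomized and it knows the request distribution. An \emph{online} scheme assigns each request before seeing the next, and may use the entire history. An \emph{offline} scheme sees all requests before assigning any.

\begin{definition}[Achievability and Communication Cost]
Let $M,L\ge1$ be integers, and let $r$ be a nonnegative integer or $\infty$. The triple $(M,r,L)$ is \emph{achievable} if some online scheme with cache size $M$ always serves each request within distance $r$ of its origin, and has maximum load at most $L$ with probability at least $1-1/n$. \emph{Offline achievable} is defined in the same way. The \emph{communication cost} of a scheme is the expected average distance between a request and its server.
\end{definition}

\section{Replication Required by Every Strategy}\label{sec:lower}
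We define the storage formula for general rates, because the proofs need this form.

\begin{definition}[Replica Numbers]
Let $b,L$ be positive integers. Let $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ be a finite vector of positive rates, and put $\Lambda_j=\sum_{i\ge j}\lambda_i$. Let $\rho_j$ be the least positive integer $\rho$ such that
\begin{align}
\rho L\ln(e+\rho L/\lambda_j)&\ge t,\label{R1}\\
\rho L\big(\rho\ln b+\ln(e+bL/\Lambda_j)\big)&\ge t,\label{R2}\\
2^{\rho L}\ln(e+bL/\Lambda_j)&\ge t.\label{R3}
\end{align}
Put $\Phi(b,\lambda,L)=\lceil\frac1b\sum_j\rho_j\rceil$ and $\Phi(b,L)=\Phi(b,b\mathcal P,L)$. Define $\Phi^{\off}$ in the same way, without \eqref{R3}.
\end{definition}

The left sides are nondecreasing in $\rho$, $j$ and $L$, and all three conditions hold when $\rho L\ge t$. Hence $\rho_j$ is nonincreasing in $j$ and $L$, and $\rho_j\le\lceil t/L\rceil$. Also $\Phi(b,2\lambda,2L)\le\Phi(b,\lambda,L)$.

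\begin{thm}\label{thm:lower}
Suppose that $(M,r,L)$ is achievable. Then for every integer $k\ge0$,
\[
\Phi\big(\beta((k+1)r),\,16(L+\ell_k)\big)\le 2M+1 .
\]
If $G$ is volume doubling with constant $D$, then also $\Phi(\beta(2r),16DL)\le2M+1$. For offline achievable triples the same holds with $\Phi^{\off}$.
\end{thm}

We first prove a local statement, valid for any request distribution.

\begin{lemma}\label{lem:local}
Let $U$ be a set of nodes, and let $S$ be a set of $s$ nodes containing $B_r(u)$ for every $u\in U$. Let $\lambda$ list, in nonincreasing order, the positive rates at which the files are requested from $U$. If $(M,r,L)$ is achievable, then $\Lambda_1\le 8sL$ and $\Phi(s,\lambda,8L)\le M$. The same holds offline with $\Phi^{\off}$.
\end{lemma}

\begin{proof}
Fix an outcome of the placement for which the conditional probability of overload is at most $1/n$. In this proof, copies are copies in $S$ and rates are rates from $U$. All requests from $U$ are served in $S$. If $\Lambda_1>8sL$, then Lemma~\ref{lem:tail}(b) in the appendix shows that more than $sL$ of them arrive with probability at least $1-1/e$. Hence $\Lambda_1\le8sL$.

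Every file of positive rate has a copy. Let $k_j$ be the $j$-th largest number of copies among these files, so that $\sum_jk_j\le sM$. It suffices to show that $\rho=k_j$ satisfies the conditions for index $j$, with $b=s$ and load $8L$.

Put $k=k_j$. Remove the $j-1$ files with the most copies, and let $J$ be the set of those that remain. Every file of $J$ has at most $k$ copies. Some file of $J$ has rate at least $\lambda_j$, and the total rate of $J$ is at least $\Lambda_j$. We may assume $kL<t$. Put $y=kL+1$, so that $y\le 2kL$ and $y\le n$. Any $y$ requests assigned to $k$ servers cause an overload.

\textbf{One file --} Apply Lemma~\ref{lem:tail}(c) to the file of $J$ with the largest rate. It gives
\[
t\le y\ln(1+2y/\lambda_j)\le2kL\ln(1+4kL/\lambda_j),
\]
which implies \eqref{R1}.

\textbf{One set of servers --} The set $S$ has at most $s^k$ subsets of size $k$. One of them therefore contains all copies of a family of files with total rate at least $\Lambda_j/s^k$. Using Lemma~\ref{lem:tail}(c) and $k\le s$,
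\[
t\le y\ln(1+2ys^k/\Lambda_j)\le2kL\big(k\ln s+\ln(1+4sL/\Lambda_j)\big),
\]
which implies \eqref{R2}. So far we have not used that the scheme is online.

\textbf{Online decisions --} Consider $y$ consecutive phases of $\lfloor n/y\rfloor\ge n/(2y)$ requests each. Let $J_0=J$. Let $J_i$ consist of the files of $J_{i-1}$ that have a copy on a server which is assigned a request during phase $i$. If $J_y\ne\emptyset$, there is an overload.

Write $\lambda(\cdot)$ for total rate, and condition on the history before phase $i$. At any moment of that phase, let $F$ be the set of files of $J_{i-1}$ that have not yet entered $J_i$. For $v\in S$ let $w(v)$ be the total rate of the files of $F$ stored at $v$. For $f\in F$ let $v_f$ minimize $w$ among the copies of $f$. A request for $f$ from $U$ lowers $\lambda(F)$ by at least $w(v_f)$, whichever copy is chosen. Let $w'(v)\le w(v)$ be the total rate of the files $f\in F$ with $v_f=v$. By the Cauchy--Schwarz inequality,
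\[
\sum_{f\in F}\lambda(f)w(v_f)\ge\sum_{v\in S}w'(v)^2\ge\lambda(F)^2/s .
\]
So each request lowers $x=\lambda(F)/s$ by at least $x^2/n$ in expectation.

Let $z=\lambda(J_{i-1})/s$, and let $\delta$ be the conditional expectation of $\lambda(J_i)/s$. Since $x$ never increases, its expectation is at least $z-\delta$ throughout the phase. Jensen's inequality gives $\delta\ge(z-\delta)^2/(2y)$. Thus $\delta\ge\min\{z/2,\,z^2/(8y)\}\ge z^2/(16y)$, where we used $z\le8L\le8y$.

The variables $W_i=\lambda(J_i)/(16ys)$ lie in $[0,1]$, and we have shown that $\Ex{W_i}\ge\Ex{W_{i-1}^2}\ge\Ex{W_{i-1}}^2$. Therefore
\[
\frac1n\ge\Pr{J_y\neq\emptyset}\ge\Ex{W_y}\ge\Big(\frac{\Lambda_j}{16ys}\Big)^{2^y}.
\]
Taking logarithms,
\[
t\le2^y(1+\ln 16y)\ln(e+sL/\Lambda_j)\le2^{6kL}\ln(e+sL/\Lambda_j),
\]
which implies \eqref{R3}.
\end{proof}

Lemma~\ref{lem:local} compares the demand of one ball with the servers of a larger ball, and the larger ball may be far larger. The next proof finds a scale at which this surplus is harmless.

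\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $u$ with $|B_{(k+1)r}(u)|=\beta((k+1)r)=:b$. Put $a_i=|B_{ir}(u)|$, $g_i=a_{i+1}/a_i$ and $L'=8(L+\ell_k)$. We claim that for some $0\le i\le k$, the numbers $g=g_i$ and $h=b/a_{i+1}$ satisfy
\begin{equation}\label{eq:scale}
\ln g\le h\ln L'.
\end{equation}
If $g_{i+1}\ge\ln g_i$ for some $i<k$, this $i$ works, since $h\ge g_{i+1}$. Otherwise $g_i\le\ell_i$ for all $i\le k$ by induction, and $i=k$ works. In the volume doubling case we instead take $k=i=1$ and $L'=8DL$. Then $g\le D$ and \eqref{eq:scale} holds again.

Apply Lemma~\ref{lem:local} with $U=B_{ir}(u)$ and $S=B_{(i+1)r}(u)$. Write $a=|U|$ and $s=|S|$, so that $s=ga$ and $b=hs$. The replica numbers $m_j$ of $(s,a\mathcal P,L')$ satisfy $\sum_jm_j\le sM$. Fix $j$ and put
\[
\rho=\lceil hm_j+bp_j\rceil,\qquad X=\ln\Big(e+\frac{\rho L'}{bp_j}\Big),\qquad Y=\ln\Big(e+\frac{L'}{P_j}\Big).
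\]
Both $X$ and $Y$ are at least $\ln L'$, so $\ln g\le h\min\{X,Y\}$. Since $m_j/a\le g\rho/b$, we get
\[
\ln\Big(e+\frac{m_jL'}{ap_j}\Big)\le\ln g+X\le2hX,\qquad
\ln\Big(e+\frac{sL'}{aP_j}\Big)\le\ln g+Y\le2hY .
\]
Insert these bounds into the three conditions satisfied by $m_j$. Using $hm_j\le\rho$, $s\le b$ and $2h\le2^\rho$, we obtain
\[
t\le2\rho L'X,\qquad t\le2\rho L'(\rho\ln b+Y),\qquad t\le2^{2\rho L'}Y .
\]
Thus $\rho$ satisfies the conditions for $(b,b\mathcal P,2L')$. Summing $\rho\le2hm_j+bp_j$ over $j$ gives at most $b(2M+1)$. In the offline case the third condition is omitted throughout.
\end{proof}

\begin{remark}
If the overload probability is only required to be at most $n^{-\epsilon}$, the proof of Lemma~\ref{lem:local} gives the same inequalities with $\epsilon t$ in place of $t$. Theorem~\ref{thm:lower} then holds with $16$ replaced by a constant depending on $\epsilon$.
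\end{remark}

\section{Pooled Multiple Choices Strategy}\label{sec:upper}
Our scheme is built from virtual servers, of which each real server hosts a bounded number. Each virtual server keeps its own load counter.

\begin{definition}[Block and Pooled Multiple Choices Strategy]
A \emph{block} has $d$ rows of $q$ \emph{pools}, and each pool is a set of virtual servers. For each label $x\in\{1,\dots,q\}^d$ the block has a \emph{bucket} of files. This bucket is stored on every server of pool $x_i$ of row $i$, for $i=1,\dots,d$. A request for the bucket goes to the least loaded of these $d$ pools, with ties broken toward the first row. Inside the pool it goes to a least loaded server.
\end{definition}

\begin{thm}\label{thm:upper}
Let $b\le\beta(r)$ and $L$ be positive integers with $bL\ge t\ln(eb)$. Then $(O(\Phi(b,L)),\,4r,\,O(L))$ is achievable by the pooled multiple choices strategy. Moreover, $(O(\Phi^{\off}(b,L)),\,4r,\,O(L))$ is offline achievable.
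\end{thm}

The hypothesis $bL\ge t\ln(eb)$ holds for every $L$ when $b\ge t^2$. We begin with a single block. Its failure probability must be polynomially small in $n$, however small the block is.

\begin{lemma}\label{lem:block}
Let $T$ be a positive integer with $\theta:=t/T\ge1$, and let $0<\sigma\le T$. Consider a block in which every bucket has rate at most $\sigma/q^{d-1}$, and suppose that
\[
2\le d\le2T,\qquad q\ge\theta,\qquad\ln(2q)\le t,\qquad(d-1)\ln q\ge\theta/8 .
\]
Then each of the following holds with probability $1-O(tn^{-4})$.
\begin{itemize}
\item[(a)] The requests can be assigned offline with $O(T/d)$ requests per pool.
\item[(b)] If also $2^T\ln(eT/\sigma)\ge t/2$, the online rule above assigns $O(T/d)$ requests per pool.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Offline --} Give each pool capacity $\lceil50T/d\rceil$. If no assignment exists, Hall's theorem gives nonempty sets $X_1,\dots,X_d\subseteq\{1,\dots,q\}$, of total size $dx$ with $1\le x\le q$, such that more than $50Tx$ requests have labels in $X_1\times\dots\times X_d$. This product has rate at most $Tx(x/q)^{d-1}$.

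Put $H=1+(d-1)\ln(q/x)$. By Lemma~\ref{lem:tail}(a), the event has probability at most $e^{-50TxH}$ for given sets. There are at most $(eq/x)^{dx}\le e^{2TxH}$ choices of the sets. The function $xH$ is concave in $x$ and is at least $\theta/8$ at $x=1$ and at $x=q$. Summing over the values of $dx$, the probability is at most $dq\,e^{-6t}\le n^{-4}$.

\textbf{Online --} Regard each pool as a sequence of slots, each holding one request. \emph{Stage} $1$ consists of the first slots of row $1$, stage $2$ of the first slots of row $2$, and so on. Stage $d+1$ consists of the second slots of row $1$, and the order continues cyclically. Each request has one admissible slot in every stage, and the rule puts it in the first free one. Let $N_k$ be the number of requests placed beyond stage $k$. It suffices to show that $N_k=0$ for some $k=O(T)$.

We use one estimate repeatedly. For integers $1\le w\le d$ and $m\ge1$, and reals $y,y'>0$,
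\begin{equation}\label{eq:step}
\Pr{N_k\le y,\ N_{k+wm}>y'}\le m\Big(\frac{eR}{y'}\Big)^{y'},\qquad\text{where } R=\sigma q\Big(\frac{y}{wmq}\Big)^w .
\end{equation}
To prove it, divide stages $k+1,\dots,k+wm$ into $m$ windows of $w$ consecutive stages. If $N_k\le y$, some window never has more than $y/m$ occupied slots. Fix a window. Call a request \emph{blocked} if, on its arrival, at most $y/m$ slots of the window are occupied and these include its own $w$ slots. The stages of a window lie in distinct rows. By the AM--GM inequality, at most $(y/(wm))^wq^{d-w}$ labels would be blocked at any moment. So each request is blocked with conditional probability at most $R/n$. On the event in \eqref{eq:step}, some window blocks more than $y'$ requests, and Lemma~\ref{lem:tail}(a) gives the bound.

\emph{Step 1: reduction to $4t$ requests.} Put $\alpha=\sigma/(eT)$ and
\[
y_i=8qT\,4^{-i}\alpha^{2^i-1}.
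\]
The total rate is at most $qT$, and $qT\ge t$. Hence $N_0\le y_0$ except with probability $(e/8)^{8qT}\le n^{-4}$.

While $y_i>4t$, apply \eqref{eq:step} with $w=2$, $m=\lceil13T/2^i\rceil$, $y=y_i$ and $y'=\max\{y_{i+1},4t\}$. Here
\[
R\le\frac{8e}{169}\,y_{i+1}\le\frac{y'}{e^2},
\]
so this round fails with probability at most $mn^{-4}$. For $i=T+3$ the hypothesis of (b) gives $(2^i-1)\ln(1/\alpha)\ge t\ge\ln(2q)$, and hence $y_i\le4T\le4t$. So there are at most $T+3$ rounds, and together they use $O(T)$ stages.

\emph{Step 2: reduction to $32T\ln q$ requests.} Apply \eqref{eq:step} with $w=d$, $m=\lceil128T/d\rceil$, $y=4\theta T$ and $y'=32T\ln q$. Since $\theta\le q$ and $\theta\le8d\ln q$,
\[
R\le Tq\Big(\frac{\theta}{32q}\Big)^d\le T\theta\,32^{-d}\le8d\,32^{-d}\,T\ln q .
\]
Thus $eR/y'\le e^{-d}$. The failure probability is at most $me^{-32dT\ln q}\le mn^{-4}$.

\emph{Step 3: reduction to $128T$ requests.} Use the same $w$ and $m$, with $y=32T\ln q\le128Tq^{1/4}$ and $y'=128T$. Since $d\ge2$, we have $R\le Tq^{1-3d/4}\le Tq^{-d/4}$. The failure probability is at most $mq^{-32dT}\le mn^{-4}$.

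\emph{Step 4: the last requests.} The first request to reach a stage is placed there. So $N_{k+1}\le N_k-1$ whenever $N_k\ge1$, and $128T$ further stages suffice.

In all we used $O(T)$ stages and $O(T)=O(t)$ windows.
\end{proof}

Next we fit an arbitrary vector of rates into blocks, without regard to distances.

\begin{lemma}\label{lem:cluster}
Suppose that $b\le n$ servers must serve requests in which file $j$ has rate at most $\lambda_j$. Assume $bL\ge\Lambda_1$ and $bL\ge t\ln(eb)$. Then there is an online scheme with cache size $O(\Phi(b,\lambda,L))$ whose maximum load is $O(L)$ with probability at least $1-n^{-2}$. The same holds offline with $\Phi^{\off}$.
\end{lemma}

\begin{proof}
Write $\bar M=\Phi(b,\lambda,L)$. We use $O(b)$ virtual servers, each with cache size $\bar M$ and load $O(L)$, and distribute them evenly over the real servers. In the construction we treat $\lambda_j$ as the rate of file $j$, which can only overestimate the demand.

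\textbf{Classes --} For each power of two $\rho$, the files $i$ with $\rho/2<\rho_i\le\rho$ form a \emph{class}. Each class is an interval of indices. Since $\rho_i\le\lceil t/L\rceil\le b$, there are $O(\ln(eb))$ nonempty classes.

Fix one, and let $j$ be its first index. Conditions \eqref{R1}--\eqref{R3} hold for $\rho$ and $j$. Let the class have total rate $\pi bL$, and put
\[
T=\rho L,\qquad\theta=t/T,\qquad P=\Lambda_j/(bL)\le1,\qquad\lambda_*=\min\{\lambda_j,T\}.
\]
Replace each file $i$ of the class by $\lceil\lambda_i/T\rceil$ identical \emph{items}. A request for the file picks one of them uniformly at random. Each item has rate at most $\lambda_*$. If $I$ denotes the number of items in the class, then
\begin{equation}\label{eq:sums}
\sum_{\text{classes}}\rho I\le\sum_i(2\rho_i+\lambda_i/L)\le3b\bar M,\qquad
\sum_{\text{classes}}\frac{\pi}{\sqrt P}\le2 .
\end{equation}
The second sum telescopes, because $\pi/\sqrt P\le2(\sqrt P-\sqrt{P-\pi})$ and $P-\pi$ is the value of $P$ for the next class.

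The rate that we allow for the buckets stored in one pool is
\[
\sigma=\min\big\{\lambda_*\bar M,\ \max\{\lambda_*,\,T\sqrt P\}\big\}.
\]
We have $\lambda_*\le\sigma\le T$ and $\sigma/\lambda_*\le\bar M$. Put $A=\ln(eT/\sigma)\ge1$.

\textbf{Shape of the blocks --} Pools will have $\lceil\rho/d\rceil$ virtual servers and buckets will have rate at most $\sigma/q^{d-1}$. We choose $d$ and $q$ in two cases.

\emph{Case 1: $\theta\le100A$.} Take $d=q=1$, so that a block is a single pool. By Lemma~\ref{lem:tail}(a), it receives more than $400T$ requests with probability at most $e^{-400AT}\le n^{-4}$.

\emph{Case 2: $\theta>100A$.} By \eqref{R1},
\[
\theta\le\ln(4T/\lambda_*)\le2A+\ln(\sigma/\lambda_*),
\]
so $\sigma/\lambda_*\ge e^{\theta/2}$. In particular $\sigma>\lambda_*$, which forces $\sigma\le T\sqrt P$ and hence $\ln(e+1/P)\le2A$. Now \eqref{R2} and \eqref{R3} give
\[
\rho\ln b\ge\theta/2,\qquad2^TA\ge t/2 .
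\]
Take
\[
q=\big\lceil\max\{\theta,\,e^{\theta/(8\rho)}\}\big\rceil,\qquad d=1+\Big\lceil\frac{\theta}{8\ln q}\Big\rceil .
\]
Then $2\le d\le\rho+1\le2T$. Since $\theta>100$, we have $q\le2e^{\theta/8}$ and $\ln(2q)\le\theta\le t$. So Lemma~\ref{lem:block} applies, and each virtual server receives $O(T/\rho)=O(L)$ requests. Condition \eqref{R3} was used only for part (b) of that lemma.

We need two more facts about Case 2. First,
\[
q^{d-1}\le qe^{\theta/8}\le2e^{\theta/4}\le\sigma/\lambda_* .
\]
Second, $\rho q\le2\max\{t/L,\,b^{3/4}\}$. This is clear if the maximum defining $q$ equals $\theta$, because $\rho\theta=t/L$. Otherwise $\rho<\theta$, so $\rho^2\le t/L\le b$, while $e^{\theta/(8\rho)}\le b^{1/4}$.

In both cases, then, $\Delta:=q^{d-1}\le\sigma/\lambda_*\le\bar M$, and a block has at most $2\rho q$ virtual servers. Summing separately over the classes of the two cases,
\begin{equation}\label{eq:oneblock}
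\sum_{\text{classes}}\rho q=O(b)+O(\ln(eb))\cdot(t/L+b^{3/4})=O(b).
\end{equation}

\textbf{Filling the buckets --} Give an item of rate $x$ the size $\Delta\max\{x/\sigma,\,1/\bar M\}$, which is at most $1$. Pack the items by first fit into buckets of total size at most $1$. All buckets but one are then more than half full. Each bucket has rate at most $\sigma/\Delta$ and contains at most $\bar M/\Delta$ items. A virtual server stores $\Delta$ buckets, and so at most $\bar M$ files.

There are at most $1+2\Delta(\pi bL/\sigma+I/\bar M)$ buckets, and a block holds $q\Delta$ of them. Since $\sigma\ge\min\{\lambda_*\bar M,T\sqrt P\}$ and $\pi bL\le\lambda_*I$, the number of virtual servers used by the class is at most
\[
2\rho q+4\rho\Big(\frac{\pi bL}{\sigma}+\frac{I}{\bar M}\Big)\le2\rho q+\frac{8\rho I}{\bar M}+\frac{4b\pi}{\sqrt P}.
\]
By \eqref{eq:sums} and \eqref{eq:oneblock}, the total over all classes is $O(b)$. A union bound over the $O(b)$ blocks gives failure probability $O(btn^{-4})\le n^{-2}$.
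\end{proof}

The topology enters through a standard clustering step.

\begin{lemma}\label{lem:partition}
If $b\le\beta(r)$, the nodes can be partitioned into clusters with sizes in $[b,2b)$ such that any two nodes of a cluster are within distance $4r$.
\end{lemma}
\begin{proof}
Take a maximal set of centers at pairwise distance more than $2r$, and assign every node to a nearest center. The cell of a center $z$ contains $B_r(z)$ and is contained in $B_{2r}(z)$. Split each cell into parts with sizes in $[b,2b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let each cluster of Lemma~\ref{lem:partition} serve its own requests on $b$ of its nodes. The rates in a cluster are at most $2b\mathcal P$. Apply Lemma~\ref{lem:cluster} with these rates and load $2L$, recall that $\Phi(b,2b\mathcal P,2L)\le\Phi(b,L)$, and take a union bound over the clusters.
\end{proof}

\begin{remark}\label{rem:match}
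Suppose that some scheme achieves $(M,r,L)$ and that $\beta(r)\ge t^2$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, our strategy achieves $(O(M),\,4(k+1)r,\,O(L+\ell_k))$ for every $k$. In particular it achieves $(O(M),O(r\log^*n),O(L))$. On volume doubling networks it achieves $(O(M),8r,O(DL))$. Condition \eqref{R3} always holds once $L\ge\log_2t$. So the same statements hold against offline schemes, with an additional $O(\ln\ln n)$ in the load.
\end{remark}

\begin{remark}\label{rem:small}
If $\beta(r)<t^2$, we can meet the hypothesis of Theorem~\ref{thm:upper} by adding $\lceil t\ln(eb)/b\rceil$ to the load. Lemma~\ref{lem:tail}(c), applied to the requests of a single node, shows that every achievable triple has $\beta(r)L=\Omega(t/\ln t)$. So for small balls the conclusions of Remark~\ref{rem:match} lose at most a factor $O((\ln\ln n)^2)$ in the load.
\end{remark}

The two local lemmas also cover demands that vary from place to place. Let the origin and the file have an arbitrary joint distribution. Take a maximal set $Z$ of nodes at pairwise distance more than $r$, and assign every node to a nearest element of $Z$. For $z\in Z$, let $\lambda^z$ be the ordered positive rates of the files requested from the cell of $z$, and let $s_z=|B_{2r}(z)|$. Cells without demand are ignored.

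Let $D$ be the largest number of balls $B_{2r}(z)$, $z\in Z$, that share a node. If the metric is \emph{doubling}, meaning that every ball is covered by $D_0$ balls of half its radius, then $D\le D_0^2$.

\begin{thm}\label{thm:regional}
If $(M,r,L)$ is achievable, then for every $z\in Z$,
\[
\Lambda^z_1\le8s_zL\qquad\text{and}\qquad\Phi(s_z,\lambda^z,8L)\le M .
\]
Conversely, if these inequalities hold and $s_zL\ge t\ln(es_z)$ for every $z$, then $(O(DM),3r,O(DL))$ is achievable. The same holds offline with $\Phi^{\off}$.
\end{thm}
\begin{proof}
The cell of $z$ lies in $B_r(z)$. The first claim is Lemma~\ref{lem:local}, with $U$ equal to this cell and $S=B_{2r}(z)$. For the converse, serve the cell on $B_{2r}(z)$ by Lemma~\ref{lem:cluster}. Each node works for at most $D$ cells.
\end{proof}

\section{Uniform and Zipf Popularity}\label{sec:zipf}
The Zipf profile with exponent $\gamma\ge0$ has $p_j$ proportional to $j^{-\gamma}$. For $\gamma<1$, which includes the uniform profile, it satisfies $p_K\ge(1-\gamma)/K$.

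\begin{cor}\label{cor:uniform}
There is a constant $c$ with the following property. Let $G$ be the $\sqrt n\times\sqrt n$ torus, let $M\ge c$ and $c\ln n\le r\le\sqrt n$, and suppose that $\bar\rho:=r^2M/K\ge c$. If $p_K=\Omega(1/K)$, the least achievable load is
\[
\Theta\left(1+\frac{\ln n}{\bar\rho\,\ln(e+Kr^{-2}\ln n)}+\frac{\ln n}{\bar\rho^{\,2}\ln r}+\frac{\ln\ln n}{\bar\rho}\right).
\]
The upper bound holds for every profile. Offline, the last term is absent.
\end{cor}

\begin{proof}
For $x>0$, the least $L\ge1$ with $L\ln(e+ML)\ge x$ is $\Theta(1+x/\ln(e+Mx))$. So the displayed expression is, up to constants, the least $L\ge 1$ with
\begin{equation}\label{eq:uniform}
\bar\rho L\ln(e+ML)\ge t,\qquad\bar\rho^{\,2}L\ln r\ge t,\qquad\bar\rho L\ge\ln t .
\end{equation}

For the upper bound let $b=\beta(\lfloor r/4\rfloor)$, so that $b=\Theta(r^2)$ and $b\ge t^2$. Let $M'=\Theta(M)$ be $M$ divided by the constant of Theorem~\ref{thm:upper} and rounded down. Put $\rho_0=\lfloor bM'/(2K)\rfloor=\Theta(\bar\rho)$. The numbers $\rho_0\lceil Kp_j\rceil$ sum to at most $bM'$. Each is at least $\rho_0$ and is $\Omega(Mbp_j)$. If $L$ satisfies \eqref{eq:uniform}, they therefore satisfy \eqref{R1}--\eqref{R3} with load $O(L)$, and Theorem~\ref{thm:upper} applies.

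For the lower bound let $L$ be achievable. We may assume $L\le t$. Apply Theorem~\ref{thm:lower} with $b=\beta(2r)=\Theta(r^2)$, and take $j=\lceil K/2\rceil$. Then $\rho_j\le b(2M+1)/j=O(\bar\rho)$, $p_j=\Omega(1/K)$ and $P_j=\Omega(1)$. Substitute into \eqref{R1}--\eqref{R3}. Since $\ln(eL)=O(\ln r)$ and $\ln(eL)\le 2^L$, we obtain \eqref{eq:uniform} for a constant multiple of $L$.
\end{proof}

\begin{example}[$K=n$ and $M=n^\alpha$ with $0<\alpha<1/2$]
This is the setting of \cite[Theorem 4]{JPS}. The second and third terms are $O(1)$, so the optimal load is $\Theta(1+\ln\ln n/\bar\rho)$. Load $O(\ln\ln n)$ is available at radius $O(\sqrt{K/M})$. The radius that is necessary and sufficient for constant load is $\Theta(\sqrt{K\ln\ln n/M})$.
\end{example}

\begin{cor}\label{cor:zipf}
Let $G$ be any connected graph, let $\mathcal P$ be Zipf with $\gamma>1$, and let $K\ge n^\epsilon$. If $\beta(r)M\ge K$ and $\beta(r)\ge t^2$, then $(O(M),4r,O(1))$ is achievable. Here the constants depend on $\gamma$ and $\epsilon$.
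\end{cor}
\begin{proof}
Put $b=\beta(r)$. We always have $\rho_j\le\lceil t\rceil$, so $\Phi(b,1)=O(1)$ if $b\ge Kt$. Suppose that $b<Kt$. The files $j\le K/t$ contribute $O(K)$ to $\sum_j\rho_j$. For $j>K/t$ we have $bp_j\le t^{1+\gamma}K^{1-\gamma}$ and $P_j=O((t/K)^{\gamma-1})$. Both are $n^{-\Omega(1)}$, so $\rho_j=1$ for a large enough constant $L$. Hence $\sum_j\rho_j=O(K)=O(bM)$, and Theorem~\ref{thm:upper} applies.
\end{proof}

The condition $\beta(r)M\ge K$ is needed merely to keep every file within reach. For comparison, with $\gamma<1$, constant $M$ and $r^2=\Theta(K)$, Corollary~\ref{cor:uniform} gives load $\Theta(\ln n/\ln\ln n)$.

\section{Average Communication Cost}\label{sec:average}
When only the average distance is charged, a few requests may travel far. On many networks this removes the tension between communication and load.

\begin{definition}[Homogeneous Growth]
Let $D\ge1$. The graph $G$ is \emph{$D$-homogeneous} if, for every real $x\ge0$, at least half of the nodes $u$ satisfy $|B_x(u)|\le D\beta(Dx)$.
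\end{definition}

This includes all vertex-transitive graphs. It also includes the graphs with $|B_r(u)|=\Theta(f(r))$, which are proposed in the discussion of \cite{JPS}. Let $C^*(M)$ be the least communication cost of a scheme with cache size $M$ and no load constraint.

\begin{thm}\label{thm:average}
Let $G$ be $D$-homogeneous, let $\mathcal P$ be arbitrary, and suppose that $(M,\infty,L)$ is achievable. Then there is an online scheme with cache size $O(DM)$ and communication cost $O(DC^*(M)+1)$ whose maximum load is $L+O(D)$ with probability at least $1-1/n$.
\end{thm}

\begin{proof}
Let $R(b)$ be the least integer $r\ge0$ with $\beta(r)\ge b$.

\textbf{Lower bound on the cost --} Take a placement attaining $C^*(M)$. Let it have $n_j$ copies of file $j$, and let $d_j(u)$ be the distance from $u$ to a nearest copy. Put $k_j=n/(4n_j)$. Let $b_j$ be the largest power of two that is at most $\max\{1,\min\{k_j/D,1/p_j\}\}$. Then
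\begin{equation}\label{eq:density}
b_jp_j\le1,\qquad\sum_j\frac1{b_j}\le2\sum_j\Big(\frac D{k_j}+p_j\Big)\le8DM+2 .
\end{equation}

Call $u$ \emph{near} if $|B_{2d_j(u)}(u)|\le k_j$. Among the near nodes assigned to the same nearest copy, the farthest one has all the others in this ball. So there are at most $n_jk_j=n/4$ near nodes.

Let $0\le x<R(b_j)/D$. Then $b_j>1$ and $\beta(Dx)<b_j\le k_j/D$. Hence at least $n/2$ nodes have $|B_x(u)|<k_j$. At least $n/4$ of them are not near, and these satisfy $2d_j(u)>x$. It follows that
\begin{equation}\label{eq:costlower}
C^*(M)\ge\frac1{8D}\sum_jp_jR(b_j).
\end{equation}

\textbf{Placement --} For each power of two $b$, consider the files with $b_j=b$. Give file $j$ the size $\max\{1/M,bp_j\}\le1$, and pack these files by first fit into $N_b$ \emph{bundles} of total size at most $1$. A bundle has at most $M$ files and popularity at most $1/b$. By \eqref{eq:density},
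\[
\sum_b\frac{N_b}b\le\sum_b\frac1b+\frac2M\sum_j\frac1{b_j}+2\sum_jp_j=O(D).
\]

For each $b$ in use, partition the nodes by Lemma~\ref{lem:partition} with $r=R(b)$. Every bundle gets one virtual server of capacity $16$ in every cluster of its partition. If each virtual server were spread evenly over its cluster, each node would host at most $\sum_bN_b/b$ of them. By the integrality of bipartite flows, they can be placed whole with $O(D)$ per node. In addition, we install the placement of a scheme achieving $(M,\infty,L)$ and simulate that scheme on all requests.

\textbf{Assignment --} Call two clusters of a partition adjacent if an edge of $G$ joins them. This graph on the clusters is connected. The vertices of any connected graph can be ordered cyclically with consecutive vertices at distance at most three \cite{Kar}. In such an order, any two nodes of consecutive clusters are within distance $O(R(b)+1)$ in $G$.

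A request starts at its own cluster and follows the cycle to the first virtual server of its bundle that is not full. If all are full, it goes to the server chosen by the simulated scheme. The bounds on storage and load follow at once.

The cost is bounded by the usual argument for linear probing (see, e.g., \cite{PPR}). Suppose a request finds its first $i\ge1$ servers full. They lie in a maximal run of $m\ge i$ full servers, possibly the whole cycle. All $16m$ requests held by this run originated in its clusters. Each cluster requests the bundle at rate at most $2$, and at most $m$ runs of length $m$ contain a given cluster. So this event has probability at most
\[
\sum_{m\ge i}m(e/8)^{16m}\le e^{-i}.
\]
A request that finds exactly $i$ full servers travels $O((i+1)(R(b)+1))$. This remains true when the whole cycle is full, since the expression then bounds the diameter of $G$. The communication cost is therefore $O(\sum_jp_j(R(b_j)+1))$, and \eqref{eq:costlower} completes the proof.
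\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} with $b=n$ describe the values of $L$ to which Theorem~\ref{thm:average} applies. Without homogeneity its conclusion can fail.

\begin{example}[A ring of cliques]\label{ex:ring}
Let $K=m^2$, with uniform popularity. Arrange $K$ cliques of $K$ nodes in a ring, and join consecutive cliques by paths of length $m$. Then $K^2\le n\le2K^2$. Storing the library once in each clique shows that $C^*(1)=O(1)$. Theorem~\ref{thm:upper} with $b=n$ shows that $(O(1),\infty,O(1))$ is achievable.

Now take any scheme with cache size $M$ and load at most $L$ with probability at least $1-1/n$. At most $2K$ nodes lie within distance $m/2$ of a given clique. So at least half of the files have at most $4M$ copies there. The clique requests each file at rate $1$. Put $y=4ML+1$ and assume $y\le n$. By Lemma~\ref{lem:tail}(c), such a file receives $y$ requests from the clique with probability at least $(1+2y)^{-y}$. Unless there is an overload, one of them travels more than $m/2$. Summing over cliques and files, the communication cost is at least
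\[
\frac m8\Big((1+2y)^{-y}-\frac1n\Big).
\]
Since $m=\Theta(n^{1/4})$, constant cache size and constant cost force $L=\Omega(\ln n/\ln\ln n)$.
\end{example}

\section{Discussion and Concluding Remarks}\label{sec:discussion}
Our main strategy is local. The placement depends only on the demand, the target load and the clustering, and a request consults only the counters of its own $d$ pools. The number $d$ depends on the file and may exceed two, so we do not claim that two probes attain the bounds. We have not tried to optimize the constants.

Three gaps remain. On general networks, Theorem~\ref{thm:lower} loses either an iterated logarithm in the load or a factor $O(\log^*n)$ in the radius, and we do not know whether this loss is necessary. For balls with fewer than $\ln^2n$ nodes we may lose the factor in Remark~\ref{rem:small}. For the average cost on inhomogeneous networks, Example~\ref{ex:ring} shows that a trade-off exists, but we have not determined it. The queueing conjecture of \cite{JPS} is not addressed here.

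Within these limits, the storage needed for proximity-constrained load balancing is given by three explicit conditions on the number of replicas of each file, evaluated on the smallest ball of the network.

\appendices
\section{Binomial Tail Bounds}
\begin{lemma}\label{lem:tail}
Let $X$ be the number of successes in $n$ trials, and let $R>0$.
\begin{itemize}
\item[(a)] If each trial succeeds with conditional probability at most $R/n$ given the past, then $\Pr{X\ge y}\le(eR/y)^y$ for every $y>0$.
\item[(b)] If the trials are independent with success probability $R/n$, then $\Pr{X\le R/2}\le e^{-R/8}$.
\item[(c)] Under the assumption of (b), $\Pr{X\ge y}\ge(1+2y/R)^{-y}$ for every integer $1\le y\le n$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is trivial for $y\le R$. Otherwise apply Markov's inequality to $\Ex{z^X}\le e^{R(z-1)}$ with $z=y/R$. Part (b) is the Chernoff bound \cite{DP}. For (c), form $y$ disjoint batches of $\lfloor n/y\rfloor\ge n/(2y)$ trials. Each batch independently contains a success with probability at least $1-e^{-R/(2y)}\ge(1+2y/R)^{-1}$.
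\end{proof}

\end{document}
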